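# Near-Optimal Complexity of Finite-Sum Minimax Optimization with Nonlinear Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strongly-convex-strongly-concave minimax problems whose objective is an average of $n$ smooth components. The two diagonal blocks have condition numbers $\kappa_x,\kappa_y$, and the coupling has condition number $\kappa_{xy}$. When only the average is convex-concave, we show that the number of component gradients needed is, up to logarithmic factors,

$$n+n^{3/4}\sqrt{\kappa_x+\kappa_y}+\sqrt n\,\kappa_{xy}+\min\Big\{\sqrt{n\kappa_x\kappa_y},\ n^{3/4}\kappa_{xy}^{1/2}(\kappa_x\kappa_y)^{1/4}\Big\}.$$

The lower bound holds for all randomized algorithms in unrestricted dimension, provided $\kappa_x,\kappa_y\ge10$ and $\kappa_{xy}>0$. Nested Catalyst attains it. When every component is convex-concave, we give a method in which $n^{3/4}\sqrt{\kappa_x+\kappa_y}$ drops to $\sqrt{n(\kappa_x+\kappa_y)}$ and the last term drops to $\sqrt{\kappa_x\kappa_y}$, with no dependence on $n$. This method is near-optimal if $\min\{\kappa_x,\kappa_y\}\le n$ or $\kappa_{xy}\ge\sqrt{\kappa_x\kappa_y/n}$. The complexities of the two classes can differ by a factor $\sqrt n$. The results extend to strongly-convex-concave problems with a bounded dual domain.

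## 1 Introduction

Many learning problems, including robust training and policy evaluation, take the form

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x,y):=\frac1n\sum_{i=1}^n f_i(x,y),\tag{1}$$

where $\mathcal X,\mathcal Y$ are closed convex sets and each $f_i$ is smooth.

Yang, Zhang, Kiyavash and He [1] combined Catalyst [2] with variance reduction [3] for such problems. Their strongly-convex-concave bound contains a factor $n^{3/4}$, which improves to $n^{1/2}$ under cocoercivity. Luo et al. [4] sharpened the first bound, and Han et al. [5] matched it for linear-span methods under mean-square smoothness. These results use one smoothness constant for the whole gradient.

One constant does not distinguish the difficulty of each player's own problem from the strength of their interaction. Let $\ell_x,\ell_y,\ell_{xy}$ be the block smoothness constants and $\mu_x,\mu_y$ the strong convexity and concavity constants. Set

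$$\kappa_x=\frac{\ell_x}{\mu_x},\quad \kappa_y=\frac{\ell_y}{\mu_y},\quad \kappa_{xy}=\frac{\ell_{xy}}{\sqrt{\mu_x\mu_y}},\quad \kappa=\max\{\kappa_x,\kappa_y\},\quad M=\kappa_{xy}^{1/2}(\kappa_x\kappa_y)^{1/4}.$$

For $n=1$, quadratic instances give the lower bound $\sqrt\kappa+\kappa_{xy}$ [6]. Wang and Li [7] obtained the upper bound $\sqrt\kappa+\kappa_{xy}+M$, up to logarithms. The mixed term $M$ was recently shown to be necessary for nonlinear couplings [8].

For finite sums, the sharpest block-dependent bound we know is that of Jin, Sidford and Tian [9]. It is linear in $\kappa$ unless the large curvature lies in a separable part of $f_i$. We know of no finite-sum lower bound containing a mixed term. Recent tight finite-sum results concern nonconvex objectives [10, 11, 12] or monotone inclusions with a single constant [13].

This leads to the question: *how does the cost of nonlinear coupling scale with $n$, and does it matter whether each component is convex-concave?*

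**Table 1.** Component gradient complexity, omitting logarithms. The bounds from [4] and [7] are shown after rescaling the variables. The bound from [4] is shown for $\ell_{xy}\le\sqrt{\ell_x\ell_y}$.

| Result | Components | Complexity |
|---|---|---|
| Wang and Li [7], full gradients | general | $n(\sqrt\kappa+\kappa_{xy}+M)$ |
| AL-SVRE [4] | mean-square smooth | $n+n^{3/4}\sqrt\kappa+\sqrt{n\kappa_x\kappa_y}$ |
| Jin et al. [9], no separable part | convex-concave | $n+\sqrt n(\kappa+\kappa_{xy})$ |
| **Upper and lower bound** | general | $n+n^{3/4}\sqrt\kappa+\sqrt n\kappa_{xy}+\min\{\sqrt{n\kappa_x\kappa_y},\,n^{3/4}M\}$ |
| **Upper bound** | convex-concave | $n+\sqrt{n\kappa}+\sqrt n\kappa_{xy}+\sqrt{\kappa_x\kappa_y}$ |
| **Lower bound** | convex-concave | $n+\sqrt{n\kappa}+\sqrt n\kappa_{xy}+\min\{\sqrt{\kappa_x\kappa_y},\,M\}$ |

We establish the following results. The lower bounds assume $\kappa_x,\kappa_y\ge10$, $\kappa_{xy}>0$ and unrestricted dimension.

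(i) When only $f$ is convex-concave, as in [1], we determine the complexity up to logarithms. Multiplying the single-function bound by the usual factor $\sqrt n$ gives the wrong answer. The mixed term is multiplied by $n^{3/4}$, until it reaches $\sqrt{n\kappa_x\kappa_y}$. In particular, reducing $\ell_{xy}$ from $\sqrt{\ell_x\ell_y}$ to $\sqrt{\ell_x\ell_y/n}$ does not make the problem easier.

(ii) When each $f_i$ is convex-concave, we apply Catalyst to each component separately. The resulting method pays at most $\sqrt{\kappa_x\kappa_y}$ for nonlinearity, regardless of $n$. It has a single loop if each $f_i$ is strongly-convex-strongly-concave. It is near-optimal when $\min\{\kappa_x,\kappa_y\}\le n$ or $\ell_{xy}\ge\sqrt{\ell_x\ell_y/n}$. Outside these regimes we leave a gap.

(iii) We transfer both results to strongly-convex-concave problems with bounded $\mathcal Y$.

We write SC-SC for strongly-convex-strongly-concave and SC-C for strongly-convex-concave. Norms are Euclidean, $z=(x,y)$, and $\|z\|_\mu^2=\mu_x\|x\|^2+\mu_y\|y\|^2$. Also $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The notation $\tilde{\mathcal O}$ hides polylogarithmic factors in $n$, the condition numbers and $1/\epsilon$.

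## 2 Catalyst Schemes for Finite-Sum Minimax Optimization

All functions are defined on the whole space, and the following assumptions hold there.

**Assumption 1** (Block smoothness). *For every $i$, $\nabla_xf_i$ is $\ell_x$-Lipschitz in $x$ and $\ell_{xy}$-Lipschitz in $y$. Likewise, $\nabla_yf_i$ is $\ell_{xy}$-Lipschitz in $x$ and $\ell_y$-Lipschitz in $y$.*

**Assumption 2** (SC-SC average). *The average $f$ is $(\mu_x,\mu_y)$-SC-SC with $\mu_x,\mu_y>0$.*

For the second class of problems we add:

**Assumption 3** (SC-SC components). *Every $f_i$ is $(\mu_x,\mu_y)$-SC-SC.*

An oracle call returns $f_i(z)$ and $\nabla f_i(z)$ for any chosen $i$ and $z$. Algorithms may be randomized and adaptive, with no span restriction. Given $z_0$, an *$\epsilon$-solution* is a random point $\hat z$ with

$$\mathbb E\|\hat z-z^*\|_\mu^2\le\epsilon\|z_0-z^*\|_\mu^2,$$

where $z^*$ is the saddle point. Rescaling $x$ and $y$ preserves the three condition numbers. We therefore take $\mu_x=\mu_y=1$ in the algorithms and their analysis.

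**Nested Catalyst.** Let $\mathsf T(\kappa_x,\kappa_{xy},\kappa_y)$ denote the complexity under Assumptions 1 and 2. We use the following form of the reduction in [1, 2].

**Lemma 2.1.** *For $\lambda\ge1$, up to polylogarithmic factors in $\lambda$ and the problem parameters,*

$$\mathsf T(\kappa_x,\kappa_{xy},\kappa_y)\le\sqrt\lambda\ \mathsf T\big(1+\kappa_x/\lambda,\ \kappa_{xy}/\sqrt\lambda,\ \kappa_y\big).$$

*The same holds with $x$ and $y$ exchanged.*

We apply this on both sides and stop in one of two situations. If all condition numbers are $\mathcal O(\sqrt n)$, we call SVRG. If the coupling condition number is at most $1/2$, we iterate best responses, as in [7]. These ingredients are known. Our contribution for this class is to prove that the better of the two choices is near-optimal.

**Componentwise Catalyst.** Under Assumption 3, we can balance each component without an outer loop. Assume $\kappa_x\le\kappa_y$, exchanging the players otherwise. The functions

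$$\phi_i=\tfrac1n\big(f_i-\tfrac12\|x\|^2+\tfrac12\|y\|^2\big)$$

are convex-concave, with block constants $A=\kappa_x/n$, $B=\kappa_{xy}/n$ and $C=\kappa_y/n$. Set

$$\nu=\max\{1,\sqrt C,\sqrt{AC},\sqrt nB\},\qquad \tau=\frac C\nu,\qquad\sigma=\frac1{12\nu},\qquad\eta=\frac\sigma{2n}.$$

Component $i$ stores a dual point $w_i$ and a primal gradient $s_i$. For $u=(u_x,u_y)$, define

$$P_i(u)=\Big(u_x,\frac{u_y+\tau w_i}{1+\tau}\Big),\qquad G_i(u)=\Big((1+\tau)\nabla_x\phi_i(P_i(u))-\tau s_i,\ -\nabla_y\phi_i(P_i(u))\Big).$$

Averaging in $y$ and extrapolating the gradient in $x$ changes the block constants to $(1+\tau)A$, $B$ and $C/(1+\tau)$. All three are $\mathcal O(\nu)$.

---

**Algorithm 1** Componentwise Catalyst

1. Set $v=z_0$. For every $i$, set $w_i=y_0$, $s_i=\nabla_x\phi_i(z_0)$ and $g_i=(\nabla_x\phi_i(z_0),-\nabla_y\phi_i(z_0))$.
2. Repeat $t$ times:
   - Set $z=\mathcal P_{\mathcal X\times\mathcal Y}\big((v-\eta\sum_jg_j)/(1+\eta)\big)$ and draw $i$ uniformly.
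   - Compute $\hat g=G_i(z)$, $\ u=z-\sigma(\hat g-g_i)$ and $\tilde g=G_i(u)$.
   - Set $v\leftarrow z-n\eta(\tilde g-g_i)$.
   - With $P=P_i(u)$, set $g_i\leftarrow\hat g$, $\ s_i\leftarrow\nabla_x\phi_i(P)$ and $w_i\leftarrow P_y$.
3. Output $\mathcal P_{\mathcal X\times\mathcal Y}(v)$.

---

The table $(g_i)$ is that of SAGA [3]. Averaged query points come from Lan and Zhou [14], and the shifted point $u$ resembles a step of projective splitting [15]. Our potential uses a partial conjugate, as does the optimal deterministic method of Kovalev and Gasnikov [16]. A different single-loop method for $n=1$ appears in [17].

## 3 Main Results

### 3.1 Lower Complexity Bounds

Define

$$K_{\rm gen}=n^{3/4}\sqrt\kappa+\sqrt n\,\kappa_{xy}+\min\{\sqrt{n\kappa_x\kappa_y},\,n^{3/4}M\},$$

$$K_{\rm cc}=\sqrt{n\kappa}+\sqrt n\,\kappa_{xy}+\min\{\sqrt{\kappa_x\kappa_y},\,M\}.$$

**Theorem 3.1** (Lower bounds). *There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge1$, $\kappa_x,\kappa_y\ge10$, $\kappa_{xy}>0$ and $\epsilon\le10^{-3}$. Put $K=K_{\rm gen}$ for the class defined by Assumptions 1–2, and $K=K_{\rm cc}$ for the class defined by Assumptions 1–3.*

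*Suppose a randomized algorithm finds an $\epsilon$-solution with at most $T$ calls on every unconstrained instance of the class, in every dimension. Then*

$$T\ge c_0(n+K),\qquad\text{and}\qquad T\ge c_0K\log(1/\epsilon)\quad\text{if }K\ge C_0n.$$

The hard instance contains two kinds of interaction.

- **Quadratic edges** join neighboring coordinates and reveal new directions. We distribute them over the components along an $n$-ary tree. Passing an edge then costs about $n$ calls, while its stiffness is reduced only by $\sqrt n$.
- **Nonlinear links** join distant coordinates and carry the solution far along the chain, but reveal nothing. Every component can therefore contain every link at full strength.

The edges lose a factor $\sqrt n$ and the links do not. This difference produces $n^{3/4}M$. The links are not convex-concave by themselves, and only the average over all edges compensates for this. That is why the construction is unavailable under Assumption 3.

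The idea of a link whose derivatives in the distant variables vanish is due to [8]. We give an explicit piecewise quadratic one. Hiding by random rotations follows [18, 19], and a branching construction for nonconvex-concave sums appears in [12]. Our instances have exponentially large dimension.

### 3.2 Specific Algorithms and Complexities

**Theorem 3.2** (General components). *Under Assumptions 1–2, nested Catalyst finds an $\epsilon$-solution with $\tilde{\mathcal O}(n+K_{\rm gen})$ calls.*

**Theorem 3.3** (Convex-concave components). *Under Assumptions 1–3, Algorithm 1 makes $n+2t$ calls, and its output satisfies*

$$\mathbb E\|\hat z-z^*\|_\mu^2\le2\kappa\,e^{-t/(48n\nu)}\|z_0-z^*\|_\mu^2 .$$

*Hence it finds an $\epsilon$-solution with*

$$\mathcal O\Big(\big(n+\sqrt{n\kappa}+\sqrt n\,\kappa_{xy}+\sqrt{\kappa_x\kappa_y}\big)\log(2\kappa/\epsilon)\Big)\tag{2}$$

*calls. If Assumption 3 is weakened to convexity-concavity of each $f_i$, an outer proximal loop gives the same bound with an extra factor $\mathcal O(\log 2\kappa)$.*

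**Remark 1.** Theorems 3.1 and 3.2 match up to logarithms. Bound (2) matches Theorem 3.1 whenever $\min\{\kappa_x,\kappa_y\}\le n$ or $\kappa_{xy}\ge\sqrt{\kappa_x\kappa_y/n}$, since its last term is then dominated. In the remaining regime, we do not know whether $\sqrt{\kappa_x\kappa_y}$ can be lowered to $M$.

**Remark 2.** Take $\kappa_x=\kappa_y=\kappa\ge\max\{n,10\}$ and $\kappa_{xy}=\kappa/\sqrt n$. The complexity is $\tilde\Theta(\sqrt n\,\kappa)$ for general components and $\tilde\Theta(\kappa)$ for convex-concave components. Here both the lower bound for the first class and the upper bound for the second are new. The three terms $n+n^{3/4}\sqrt\kappa+\sqrt n\kappa_{xy}$ account for only $\mathcal O(\kappa)$ when $\kappa\ge n^{3/2}$. The earlier upper bounds in Table 1 are all at least of order $\sqrt n\,\kappa$.

## 4 Strongly-Convex-Concave Minimax Optimization

Now let $\mu_y=0$, and let $\mathcal Y$ have diameter at most $\mathcal D_{\mathcal Y}$. The goal is a feasible point whose primal-dual gap, $\max_yf(\hat x,y)-\min_xf(x,\hat y)$, is at most $\epsilon$ in expectation.

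**Corollary 4.1.** *Define the condition numbers with $\epsilon/\mathcal D_{\mathcal Y}^2$ in place of $\mu_y$, and suppose $\epsilon\le c_1\ell_y\mathcal D_{\mathcal Y}^2$ for a small absolute constant $c_1$.*

1. *The upper bounds of Theorems 3.2 and 3.3 hold for the SC-C problem, up to logarithms that also involve $\|x_0-x^*\|$.*
2. *If $\kappa_x\ge10$ and $\ell_{xy}>0$, every randomized algorithm needs $\Omega(n+K_{\rm gen})$ calls for general components and $\Omega(n+K_{\rm cc})$ calls for convex-concave components, in the worst case over dimensions.*

When all three smoothness constants equal $\ell$, the term $n^{3/4}\mathcal D_{\mathcal Y}\sqrt{\ell/\epsilon}$ in [1] is therefore necessary under individual smoothness. With convex-concave components and $\ell_x=\ell_y=\ell$, the corollary gives

$$\tilde{\mathcal O}\Big(n+\sqrt{n\kappa_x}+\mathcal D_{\mathcal Y}\Big(\sqrt{\frac{n\ell}\epsilon}+\frac{\ell+\sqrt n\,\ell_{xy}}{\sqrt{\mu_x\epsilon}}\Big)\Big).$$

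If $\ell_{xy}\le\max\{\sqrt{\ell\mu_x},\ell/\sqrt n\}$, the $\epsilon$-dependent part is the rate that [1] obtained under cocoercivity.

## Appendix A Proof of Theorem 3.1

Throughout, $z_0=0$. All functions below have Lipschitz gradients. Statements about Hessians hold almost everywhere, which suffices for convexity and smoothness bounds.

### A.1 The link

For scalars $x,y,x',y'$, put $d=x-x'$, $e=y-y'$ and $u=d-e$. Define

$$H(x,y;x',y')=xy'-x'y+\tfrac12(2u-x')_+^2-\tfrac12(-2u-y')_+^2-du+3u_-^2-2u_+^2 .$$

**Lemma A.1.**

1. *$\nabla H$ is $80$-Lipschitz and $\nabla H(0)=0$.*
2. *$\partial_{x'}H=\partial_{y'}H=0$ whenever $x'=y'=0$.*
3. *$H+5d^2$ is convex in $(x,x')$, and $H-5e^2$ is concave in $(y,y')$.*
4. *If $x'\ge0$ and $0\le-2u\le y'$, then $H$ has the same gradient as $xy'-x'y+2d^2-5de+3e^2$.*

*Proof.* The bilinear term, the two hinges, $-du$, and $3u_-^2-2u_+^2$ have Hessian norms at most $1,21,21,6,24$. This gives part 1.

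At $x'=y'=0$ we have $d=x$ and $e=y$, so

$$\partial_{x'}H=-e-6u_+-4u_-+(u+d)+6u_-+4u_+=2u-2(u_+-u_-)=0,$$

$$\partial_{y'}H=d+4u_++6u_--d-6u_--4u_+=0.$$

For fixed $(y,y')$, the only nonconvex terms are the second hinge, $-du$ and $-2u_+^2$. They depend on $(x,x')$ only through $d$, with second derivatives at least $-4,-2,-4$. For fixed $(x,x')$, the only nonconcave terms are the first hinge and $3u_-^2$. They depend only on $e$, with second derivatives at most $4$ and $6$. This gives part 3.

In part 4, both hinges and $u_+^2$ have zero gradient, and $-du+3u^2=2d^2-5de+3e^2$. ∎

Write $H_\gamma(x,y;x',y')=H(\gamma x,y/\gamma;\gamma x',y'/\gamma)$.

### A.2 Four chains

For a sequence $\xi=(\xi_l)_{l\ge0}$ with $\xi_l=(x_l,y_l)\in\mathbb R^2$, consider

$$\varphi(\xi)=\frac{\alpha_x}2\|x\|^2-\frac{\alpha_y}2\|y\|^2+\sum_{l\ge0}E(\xi_l,\xi_{l+1})+b\sum_{l\ge0}H_\gamma(\xi_l;\xi_{l+k})-\Lambda(\xi).$$

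Here $\Lambda$ is a linear function of $\xi_0,\dots,\xi_k$. Let $r=e^{-\omega}$ and $\sigma_j=r^j+r^{-j}-2$. Then $j^2\omega^2\le\sigma_j\le2j^2\omega^2$ when $j\omega\le1$. We use four choices.

| Chain | $E(\xi,\xi')$ | $\omega$ | $\alpha_x$ | $\alpha_y$ | $\xi_l^*$ |
|---|---|---|---|---|---|
| (a) | $-a_xxx'+a_yyy'$ | $2/(bk)$ | $2a_x+\theta_x$ | $2a_y+\theta_y$ | $(r^l,r^l)$ |
| (b) | $-axx'$ | $\sqrt{2/a}$ | $2a+a\sigma_1$ | $2$ | $(r^l,0)$ |
| (c) | $\beta(xy'-x'y)$ | $1/\beta$ | $2\beta\sinh\omega$ | $2\beta\sinh\omega$ | $(r^l,r^l)$ |
| (d) | $\frac a2(x-x')^2$ | $\sqrt{2/a}$ | $a\sigma_1$ | $2$ | $(r^l,0)$ |

In (b)–(d), take $b=0$, $k=1$, $a\ge8$ and $\beta\ge2$. In (a), assume

$$a_x\le a_y,\qquad\gamma^2=\sqrt{a_x/a_y},\qquad b\ge20,\qquad 20bk^2\le\sqrt{a_xa_y},\tag{3}$$

and set

$$\theta_x=a_x\sigma_1+2b\sinh(k\omega)-b(5-4\gamma^2)\sigma_k,\qquad \theta_y=a_y\sigma_1+2b\sinh(k\omega)-b(6\gamma^{-2}-5)\sigma_k .$$

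In all cases $\omega(k+1)\le1$.

We also need truncations. Fix $m>k$ and consider sequences that vanish after position $m$. Let $\Pi_j$ erase all positions after $j$. For $k\le j\le m$, put

$$\psi^{(j)}(\xi)=\sum_{l\le j,\ l<m}E(\xi_l,\xi_{l+1})+b\sum_{l\ge0}H_\gamma\big((\Pi_j\xi)_l;(\Pi_j\xi)_{l+k}\big)-\Lambda(\xi).\tag{4}$$

**Lemma A.2.** *In each case, $\Lambda$ can be chosen so that $\nabla\varphi(\xi^*)=0$. Moreover, $\alpha_x,\alpha_y\ge2$, and $\frac{\alpha_x}2\|x\|^2-\frac{\alpha_y}2\|y\|^2+\psi^{(j)}$ is $(2,2)$-SC-SC for every $j$. In case (a), $\theta_x\le a_x+5$ and $\theta_y\le a_y+5$.*

*Proof.* For stationarity it suffices to check positions $l>k$, since $\Lambda$ cancels the gradient at earlier positions. In (b)–(d), substitution verifies these equations. Strong convexity-concavity follows from $a\sigma_1\ge2$, $2\beta\sinh\omega\ge2$ and $\|x\|^2\ge\sum_{l\le j}x_lx_{l+1}$.

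Consider (a). We have $k\omega=2/b\le1/10$ and $\gamma\le1$. At $\xi^*$, link $l$ has $u=(\gamma-\gamma^{-1})(1-r^k)r^l$, so $0\le-2u\le r^{l+k}/\gamma$. Lemma A.1(4) applies and gives

$$r^{-l}\partial_{x_l}\varphi=\theta_x-a_x\sigma_1-2b\sinh(k\omega)+b(5-4\gamma^2)\sigma_k=0,$$

$$-r^{-l}\partial_{y_l}\varphi=\theta_y-a_y\sigma_1-2b\sinh(k\omega)+b(6\gamma^{-2}-5)\sigma_k=0.$$

Condition (3) says that $a_x\ge20b\gamma^2k^2$ and $a_y\ge20b\gamma^{-2}k^2$. Hence

$$\theta_x\ge4-10b(k\omega)^2=4-40/b\ge2,\qquad\theta_y\ge a_y\omega^2+4-12b\gamma^{-2}k^2\omega^2\ge4.$$

The upper bounds on $\theta_x,\theta_y$ follow from $\sigma_1\le1$ and $2b\sinh(2/b)\le5$.

For convexity, let $Q(x)=\sum_l(x_l-x_{l+1})^2$ and $\tilde x=\Pi_jx$. Since $x_j^2\le2(x_j-x_{j+1})^2+2x_{j+1}^2$, we have $Q(\tilde x)\le2Q(\Pi_{j+1}x)$. Cauchy–Schwarz gives $\sum_l(\tilde x_l-\tilde x_{l+k})^2\le k^2Q(\tilde x)$. Therefore

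$$a_x\|x\|^2-a_x\sum_{l\le j}x_lx_{l+1}\ \ge\ \frac{a_x}2Q(\Pi_{j+1}x)\ \ge\ 5b\gamma^2\sum_l(\tilde x_l-\tilde x_{l+k})^2 .$$

The difference between the outer two expressions is a positive semidefinite quadratic form. By Lemma A.1(3), the right side makes the links convex. What remains is $\theta_x\|x\|^2/2$. The argument for $y$ is the same. ∎

### A.3 From a chain to a finite sum

Let $\mathcal T$ be the tree of words over $\{1,\dots,n\}$ of length at most $m$. Draw independent uniformly random orthonormal families $(u_v)_{v\in\mathcal T}$ and $(u'_v)_{v\in\mathcal T}$ in $\mathbb R^D$. For $Z=(X,Y)\in\mathbb R^{2D}$, set

$$z_v=(\langle u_v,X\rangle,\langle u'_v,Y\rangle).$$

For a word $w$ of length $m$, define the chain $\xi^w_l=n^{l/2}z_{w_1\cdots w_l}$. If $w$ is uniform, then

$$\mathbb E_w|\xi^w_l|^2=\sum_{|v|=l}|z_v|^2.\tag{5}$$

Let $\psi^{(j)}_{w,i}$ be (4) with the edge term $E(\xi_l,\xi_{l+1})$ multiplied by $n\mathbf 1\{w_{l+1}=i\}$. Its average over $i$ is $\psi^{(j)}$.

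We next make undiscovered coordinates invisible to the oracle. Put $S=(1+\|Z\|^2)^{1/2}$ and, for $0<\delta_0<\delta_1$,

$$q_j=\sum_{l\ge j}\big(|\xi_l^w|/S-\delta_0\big)_+^2,\qquad\zeta_j=g(q_j).$$

Here $g(q)=g_0\big(\log(q/\delta_0^2)/\log(\delta_1^2/\delta_0^2)\big)$ and $g(0)=0$. The function $g_0$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For any $\iota>0$, taking $\delta_0/\delta_1$ small ensures $|qg'(q)|+|q^2g''(q)|\le\iota$. The components are

$$f_i(Z)=\frac{\alpha_x}2\|X\|^2-\frac{\alpha_y}2\|Y\|^2+\mathbb E_w\Big[\psi^{(k)}_{w,i}(\xi^w)+\sum_{j=k+1}^m\zeta_j\,\big(\psi^{(j)}_{w,i}-\psi^{(j-1)}_{w,i}\big)(\xi^w)\Big].\tag{6}$$

**Lemma A.3.** *For fixed $m$ and sufficiently small $\iota$, the average of (6) is $(1,1)$-SC-SC. In cases (c) and (d), so is every component. Up to an error that tends to zero with $\iota$, uniformly in $D$, the components have these block constants:*

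| Chain | $\ell_x$ | $\ell_{xy}$ | $\ell_y$ |
|---|---|---|---|
| (a) | $13\sqrt n\,a_x+5$ | $160b$ | $13\sqrt n\,a_y+5$ |
| (b) | $4\sqrt n\,a+4$ | $0$ | $2$ |
| (c) | $3$ | $2\sqrt n\,\beta$ | $3$ |
| (d) | $4na+4$ | $0$ | $2$ |

*Proof.* In this proof, $\mathcal O(\cdot)$ may depend on $m$, $n$ and the chain, but not on $\iota,\delta_0,\delta_1,D$.

*Effect of the cutoffs.* Let $\Delta_j=\psi^{(j)}_{w,i}-\psi^{(j-1)}_{w,i}$. By Lemma A.1(1)–(2), $\Delta_j$ and its gradient vanish when $\xi_{\ge j}=0$. Thus

$$|\Delta_j|=\mathcal O(\|\xi_{\ge j}\|^2),\qquad\|\nabla\Delta_j\|=\mathcal O(\|\xi_{\ge j}\|).$$

Wherever $g'$ or $g''$ is nonzero, $q_j\ge\delta_0^2$, and so $\|\xi_{\ge j}\|=\mathcal O(S\sqrt{q_j})$. Direct differentiation gives $\|\nabla q_j\|=\mathcal O(\sqrt{q_j}/S)$ and $\|\nabla^2q_j\|=\mathcal O(S^{-2})$. Hence

$$\|\nabla\zeta_j\|=\mathcal O\Big(\frac\iota{S\sqrt{q_j}}\Big),\qquad\|\nabla^2\zeta_j\|=\mathcal O\Big(\frac\iota{S^2q_j}\Big),\qquad\nabla^2(\zeta_j\Delta_j)=\zeta_j\nabla^2\Delta_j+\mathcal O(\iota).$$

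The $\zeta_j$ are nonincreasing in $j$. Up to $\mathcal O(\iota)$, the Hessian of the bracket in (6) is therefore a convex combination of the Hessians of the $\psi^{(j)}_{w,i}$. The weights do not depend on $i$.

*Convexity and concavity.* Average over $i$ and apply Lemma A.2 and (5). The $X$-block of the Hessian of $f$ is at least $2-\mathcal O(\iota)$, and the $Y$-block is at most $-2+\mathcal O(\iota)$. In (c) and (d), every edge term is convex-concave, so the same holds for each $i$.

*Smoothness.* Each position occurs in at most two links. By (5) and Cauchy–Schwarz, the links contribute at most $160b(\gamma^2,1,\gamma^{-2})$ to the three blocks.

For the edges, let $p_l,p'_l$ be scalar coordinates of the chains induced by two directions. Since $p_l$ is independent of $w_{l+1}$,

$$\mathbb E_w\big[n\mathbf 1\{w_{l+1}=i\}\,|p_l|\,|p'_{l+1}|\big]\le(\mathbb E_wp_l^2)^{1/2}\,\big(n\,\mathbb E_w{p'_{l+1}}^{2}\big)^{1/2}.$$

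Sum over $l$ and over both orientations. The edges in (a), (b) and (c) contribute at most $2\sqrt n$ times their coefficient. In (d), bounding the multiplier by $n$ gives $4na$.

Adding $\alpha_x,\alpha_y$, and using $160b\gamma^2\le8a_x$ and $160b\gamma^{-2}\le8a_y$, gives the table. ∎

**Proposition A.4.** *For any $T\ge1$, there are $m,\delta_0,\delta_1,D$ such that Lemma A.3 applies, with $\iota$ as small as desired, and every algorithm making at most $T$ calls to (6) has*

$$\mathbb E\|\hat Z-Z^*\|^2\ge\tfrac1{30}\,e^{-12\omega T/n}\,\|Z^*\|^2 .$$

*Proof.* **The saddle point.** Let $Z^\circ$ lie in the span of the two frames and have coordinates $z_v=n^{-|v|/2}\xi^*_{|v|}$. Then $\xi^w=\Pi_m\xi^*$ for every $w$. If $\delta_0+\delta_1<r^m/S(Z^\circ)$, all cutoffs equal $1$ near $Z^\circ$.

At $Z^\circ$, the gradient of $f$ has the same norm as the gradient of the truncated chain at $\Pi_m\xi^*$. By Lemma A.2, only the last $k$ positions contribute. Strong monotonicity gives $\|Z^*-Z^\circ\|=\mathcal O(r^m)$, with a constant independent of $m$.

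**Discovered vertices.** Let $\mathcal K_0$ contain all words of length at most $k$. If call $t$ uses component $i_t$, set

$$\mathcal K_t=\mathcal K_{t-1}\cup\{vi_t\in\mathcal T:v\in\mathcal K_{t-1}\}.$$

Consider a simulated oracle that answers call $t$ after replacing $u_v,u'_v$ by zero for all $v\notin\mathcal K_t$. Call the query *good* if $n^{|v|/2}|z_v|<\delta_0S$ for all $v\notin\mathcal K_{t-1}$.

On a good query the two oracles agree. To see this, fix $w$ and let $j$ be its last position in $\mathcal K_{t-1}$. Near the query, $\zeta_l=0$ for $l>j$, and no cutoff depends on a position after $j$. The remaining terms involve positions up to $j$. They involve position $j+1$ only if $w_{j+1}=i_t$, in which case that vertex belongs to $\mathcal K_t$.

In the simulated run, condition on the past and on the discovered frame vectors. The other frame vectors are uniformly distributed in the orthogonal complement of the discovered ones. Hence an undiscovered coordinate of the next query satisfies

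$$\mathbb E|z_v|^2\le\frac{\|Z\|^2}{D-|\mathcal T|}.$$

The same holds for the output. By Markov's inequality and a union bound, all queries and the output are good with probability tending to $1$ as $D\to\infty$. On this event the real and simulated runs coincide.

**Undiscovered mass.** Put $s=\lceil6T/n\rceil$. A word of length at least $k+s$ lies in $\mathcal K_T$ only if its letters $k+1,\dots,k+s$ form a subsequence of $i_1,\dots,i_T$. At each such depth, the discovered fraction is at most

$$\binom Tsn^{-s}\le\Big(\frac{eT}{sn}\Big)^s\le\frac12 .$$

The squared norm of $Z^\circ$ outside $\mathcal K_T$ is therefore at least $\frac12\sum_{l=k+s}^m|\xi_l^*|^2$. As $m\to\infty$, this tends to $\frac12e^{-2\omega(k+s)}\|\xi^*\|^2$.

If $\|\hat Z\|\ge2\|Z^\circ\|$, the output is at distance at least $\|Z^\circ\|$ from $Z^\circ$. Otherwise, on the good event, its undiscovered coordinates are $\mathcal O(\delta_0)$. Choose $m$ large, then $\delta_1$ and $\delta_0/\delta_1$ small, and finally $D$ large. We obtain

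$$\mathbb E\|\hat Z-Z^*\|^2\ge\tfrac14e^{-2\omega(k+s)}\|Z^*\|^2.$$

The claim follows from $s\le1+6T/n$, $\omega(k+1)\le1$ and $e^{-2}/4>1/30$. ∎

### A.4 Choice of parameters

The norm $\|Z^*\|$ does not depend on the frames. For $\epsilon\le10^{-3}$, Proposition A.4 therefore implies

$$T\ge\frac n{24\,\omega}\log(1/\epsilon)\tag{7}$$

whenever the lifted chain belongs to the class. The term $\Omega(n)$ has a separate, standard proof. Take $f_i=\frac12\|x\|^2-\frac12\|y\|^2-n\varsigma_ix_i$ with independent random signs $\varsigma_i$. Then $x^*=\varsigma$, and after $T$ calls the relative mean-square error is at least $1-T/n$.

It remains to treat $K\ge C_0n$. By symmetry between the players, chains (b) and (d) may be placed in the block with condition number $\kappa$.

**General components.** Chain (b) with $a=\kappa/(8\sqrt n)$ gives $n/\omega\asymp n^{3/4}\sqrt\kappa$. Chain (c) with $\beta=\kappa_{xy}/(4\sqrt n)$ gives $n/\omega\asymp\sqrt n\kappa_{xy}$.

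For the last term, assume $\kappa_x\le\kappa_y$ and use chain (a) with

$$a_x=\frac{\kappa_x}{30\sqrt n},\quad a_y=\frac{\kappa_y}{30\sqrt n},\quad b=\min\Big\{\frac{\kappa_{xy}}{200},\frac{\sqrt{a_xa_y}}{20}\Big\},\quad k=\bigg\lfloor\Big(\frac{\sqrt{a_xa_y}}{20b}\Big)^{1/2}\bigg\rfloor\ge1 .$$

Then

$$nbk\asymp n\big(b\sqrt{a_xa_y}\big)^{1/2}\asymp\min\{n^{3/4}M,\sqrt{n\kappa_x\kappa_y}\}.$$

If $b\ge20$, condition (3) holds and $n/\omega=nbk/2$. If $b<20$, this term is $\mathcal O(n^{3/4}\sqrt\kappa)$, so chain (b) already accounts for it.

Thus one of the three chains has $n/\omega\asymp K_{\rm gen}$. For large $C_0$, the required condition $a\ge8$ or $\beta\ge2$ holds. Since $\kappa_x,\kappa_y\ge10$ and $\kappa_{xy}>0$, the constants in Lemma A.3 are strictly below the prescribed ones. Now apply (7).

**SC-SC components.** Chain (d) with $a=\kappa/(8n)$ gives $\sqrt{n\kappa}$, and chain (c) gives $\sqrt n\kappa_{xy}$. Both satisfy Assumption 3. For $\min\{\sqrt{\kappa_x\kappa_y},M\}$, take $n$ identical copies of the hard instance for $n=1$. ∎

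## Appendix B Proofs of Lemma 2.1 and Theorem 3.2

*Proof of Lemma 2.1.* Let $z(v)=(x(v),y(v))$ be the saddle point of $f+\frac\lambda2\|x-v\|^2$, and let $\psi(v)$ be its saddle value. This subproblem has the condition numbers stated in the lemma.

The function $\psi$ is a Moreau envelope of the primal function. It is $\lambda$-smooth and $\frac12$-strongly convex, with minimizer $x^*$ and gradient $\lambda(v-x(v))$. Also $z(x^*)=z^*$, and $z(\cdot)$ is $\lambda$-Lipschitz by strong monotonicity.

Run Nesterov's constant-step method [20] on $\psi$. Its state is a pair $(p,p')$, and it queries a convex combination $v$ of the two points. An exact step contracts

$$V=\psi(p)-\psi(x^*)+\tfrac14\|p'-x^*\|^2$$

by the factor $1-(2\lambda)^{-1/2}$. The function $\sqrt V$ is $\mathcal O(\sqrt\lambda)$-Lipschitz in the state.

Compute each $z(v)$ from $z_0$ to relative accuracy $\delta$, and put $R=\|z_0-z^*\|$. We have $\|z_0-z(v)\|\le R+\mathcal O(\lambda)\sqrt V$. So the conditional root-mean-square gradient error is at most $\sqrt\delta\,\mathrm{poly}(\lambda)(R+\sqrt V)$. Minkowski's inequality gives, for $\rho_t=(\mathbb EV_t)^{1/2}$,

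$$\rho_{t+1}\le\Big(1-\frac1{3\sqrt\lambda}\Big)\rho_t+\sqrt\delta\,\mathrm{poly}(\lambda)(R+\rho_t),\qquad\rho_0=\mathcal O(\sqrt\lambda R).$$

Take $\delta=\epsilon/\mathrm{poly}(\lambda)$. After $\mathcal O(\sqrt\lambda\log(2\lambda/\epsilon))$ steps, the computed $z(v)$ is an $\epsilon$-solution. ∎

*Proof of Theorem 3.2.* We use one result of [3]. If the average saddle operator is $1$-strongly monotone and its components are $L$-Lipschitz, SVRG finds a $\delta$-solution with $\mathcal O((n+L^2)\log(1/\delta))$ calls.

**Reduction to SVRG.** Apply Lemma 2.1 on both sides with

$$\lambda_x=1+\kappa_x/\sqrt n,\qquad\lambda_y=\max\{1+\kappa_y/\sqrt n,\ \kappa_{xy}^2/(n\lambda_x)\}.$$

All resulting condition numbers are at most $1+\sqrt n$. The cost is

$$\tilde{\mathcal O}\big(n\sqrt{\lambda_x\lambda_y}\big)=\tilde{\mathcal O}\big(n+n^{3/4}\sqrt\kappa+\sqrt n\kappa_{xy}+\sqrt{n\kappa_x\kappa_y}\big).$$

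This proves the theorem unless $\kappa_x,\kappa_y\ge\sqrt n$ and $\kappa_{xy}\le\sqrt{\kappa_x\kappa_y/n}$. Assume these inequalities from now on.

**Reduction to best responses.** Take $\lambda_x=1+2M^2/\kappa_y$ and $\lambda_y=1+2M^2/\kappa_x$. Then $\lambda_x\lambda_y\ge4\kappa_{xy}^2$, so the subproblem has coupling condition number at most $1/2$. Its simultaneous best-response map is a $\frac12$-contraction in the normalized norm. It therefore suffices to compute logarithmically many best responses to a small constant relative accuracy.

Each best response is a finite-sum minimization problem. Lemma 2.1 and SVRG solve one with condition number $\kappa'$ in $\tilde{\mathcal O}(n+n^{3/4}\sqrt{\kappa'})$ calls. The total cost is

$$\tilde{\mathcal O}\Big(n\sqrt{\lambda_x\lambda_y}+n^{3/4}\sqrt{\kappa_x\lambda_y}+n^{3/4}\sqrt{\kappa_y\lambda_x}\Big).$$

The last two terms are $\mathcal O(n^{3/4}(\sqrt\kappa+M))$. The first is $\mathcal O\big(n(1+M/\sqrt{\kappa_x}+M/\sqrt{\kappa_y}+\kappa_{xy})\big)$, which is $\mathcal O(n+n^{3/4}M)$ under our assumptions. ∎

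## Appendix C Proof of Theorem 3.3

Put $\beta=B^2/\nu^2$. The parameters satisfy

$$A\le\nu,\quad B\le\nu,\quad C\le\nu^2,\quad\tau\le\nu,\quad\tau A\le\nu,\quad n\beta\le1.$$

Consequently each $G_i$ is $3\nu$-Lipschitz.

Fix a component and omit its index. For $P=(x,w)$, write $s=\nabla_x\phi(P)$ and $r=-\nabla_y\phi(P)$. Define

$$\mathsf D(P,P')=\phi(P')-\phi(P)-\langle s,x'-x\rangle+\langle r',w'-w\rangle .$$

Adding and subtracting $\phi(x',w)$ expresses $\mathsf D$ as a sum of two Bregman divergences. They belong to the convex functions $\phi(\cdot,w)$ and $-\phi(x',\cdot)$. Each is at least the squared gradient difference divided by twice the smoothness constant. Hence $\mathsf D\ge0$ and

$$\|s-s'\|^2\le4A\,\mathsf D(P,P')+2B^2\|w-w'\|^2,\qquad\|r-r'\|^2\le4C\,\mathsf D(P,P')+2B^2\|x-x'\|^2.\tag{8}$$

Let $P$ be the point at which the stored gradient $s$ was computed, and let $g^*=(s^*,r^*)$ be the operator value at $z^*$. Put

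$$\mathcal E=\mathsf D(P,z^*),\qquad W=\|w-y^*\|^2,\qquad\mathcal S=\mathcal E+\beta W/12 .$$

A superscript $+$ denotes the same quantities at $P^+=P_i(u)$.

**Lemma C.1.** *For every $u$, the vector $\tilde g=G_i(u)$ satisfies*

$$\langle\tilde g-g^*,u-z^*\rangle\ge(\tau+\tfrac12)\mathcal S^+-\tau\mathcal S+\frac{\|\tilde g-g^*\|^2}{96\nu^2}-\frac\beta{12}\|u-z^*\|^2 .$$

*Proof.* We have $u=(x^+,w^++\tau(w^+-w))$ and $\tilde g=(s^++\tau(s^+-s),r^+)$. Expanding the definition of $\mathsf D$ gives

$$\langle\tilde g-g^*,u-z^*\rangle=\mathcal E^++\mathsf D(z^*,P^+)+\tau\big(\mathcal E^+-\mathcal E+\mathsf D(P,P^+)\big).\tag{9}$$

Apply (8) to the three terms in

$$\|\tilde g-g^*\|^2\le2\|s^+-s^*\|^2+2\tau^2\|s^+-s\|^2+\|r^+-r^*\|^2.$$

This yields

$$\frac{\|\tilde g-g^*\|^2}{\nu^2}\le12\mathcal E^++8\tau\mathsf D(P,P^+)+4\beta\big(W^++\tau^2\|w^+-w\|^2\big)+2\beta\|u_x-x^*\|^2 .$$

Expanding $\|u_y-y^*\|^2$ shows that it is at least $W^++\tau(W^+-W)+\tau^2\|w^+-w\|^2$. Therefore

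$$W^++\tau^2\|w^+-w\|^2\le2\|u_y-y^*\|^2-2\big[(\tau+\tfrac12)W^+-\tau W\big].$$

Substitute this into the previous bound, divide by $96$, and combine with (9). ∎

**One iteration.** For each $i$, let $\hat g_i,u_i,\tilde g_i$ be the values that would be computed if $i$ were drawn. Put

$$d_i=\|\tilde g_i-g_i\|,\qquad\Gamma_i=\|g_i-g_i^*\|^2,\qquad\Gamma_i^+=\|\hat g_i-g_i^*\|^2.$$

Since $3\nu\sigma=1/4$, we have $\|\tilde g_i-\hat g_i\|\le\frac14\|\hat g_i-g_i\|$. It follows that $\|\hat g_i-g_i\|\le\frac43d_i$ and $\|\tilde g_i-\hat g_i\|\le\frac13d_i$.

Write $z-z^*=u_i-z^*+\sigma(\hat g_i-g_i)$, and use the three relations

$$2\langle\tilde g_i-g_i^*,\hat g_i-g_i\rangle=\Gamma_i^+-\Gamma_i+d_i^2-\|\tilde g_i-\hat g_i\|^2,$$

$$\|\tilde g_i-g_i^*\|^2\ge\tfrac12\Gamma_i-d_i^2,\qquad\|u_i-z^*\|^2\le2\|z-z^*\|^2+\tfrac{32}9\sigma^2d_i^2 .$$

Lemma C.1 then gives

$$2\langle\tilde g_i-g_i^*,z-z^*\rangle-\tfrac\sigma2d_i^2\ \ge\ (2\tau+1)(\mathcal S_i^+-\mathcal S_i)+\sigma(\Gamma_i^+-\Gamma_i)+\mathcal S_i+\tfrac32\sigma^2\Gamma_i-\tfrac\beta3\|z-z^*\|^2.\tag{10}$$

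We have dropped a multiple of $d_i^2$ whose coefficient is at least $\sigma(\frac89-\frac12-4\sigma)>0$.

The optimality conditions for $z$ and $z^*$ imply

$$\|z-z^*\|^2\le\|v-z^*\|^2-\|v-z\|^2-2\eta\|z-z^*\|^2-2\eta\sum_i\langle g_i-g_i^*,z-z^*\rangle .$$

Expand the update of $v$ and use $n\eta=\sigma/2$:

$$\mathbb E\|v^+-z^*\|^2\le\|v-z^*\|^2-\|v-z\|^2-2\eta\|z-z^*\|^2-\eta\sum_i\Big[2\langle\tilde g_i-g_i^*,z-z^*\rangle-\tfrac\sigma2d_i^2\Big].\tag{11}$$

Define the potential

$$\Psi=\|v-z^*\|^2+n\eta\sum_i\big[(2\tau+1)\mathcal S_i+\sigma\Gamma_i\big].$$

By (10), (11) and $n\beta\le1$,

$$\mathbb E\Psi^+\le\Psi-\|v-z\|^2-\eta\|z-z^*\|^2-\eta\sum_i\big(\mathcal S_i+\tfrac32\sigma^2\Gamma_i\big)\le(1-\eta/2)\Psi .$$

The last step uses $n\eta(2\tau+1)\le1/8$, $n\eta\sigma=\sigma^2/2$ and $\|v-z\|^2+\eta\|z-z^*\|^2\ge\frac\eta2\|v-z^*\|^2$.

Initially, $\mathcal S_i\le(C/2+\beta/12)\|z_0-z^*\|^2$ and $\Gamma_i\le2(B^2+C^2)\|z_0-z^*\|^2$. Hence $\Psi_0\le2\kappa\|z_0-z^*\|^2$. Since $\eta/2=1/(48n\nu)$ and projection is nonexpansive, the first claim follows.

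**Merely convex-concave components.** Given $\bar z$, add $\frac12\|x-\bar x\|^2-\frac12\|y-\bar y\|^2$ to each $f_i$. The new problem satisfies Assumption 3. Its saddle point $z^\sharp$ obeys $\|z^\sharp-z^*\|\le\frac12\|\bar z-z^*\|$.

Run Algorithm 1 from $\bar z$ to relative accuracy $1/36$. The root-mean-square distance to $z^*$ shrinks by a factor at most $\frac12+\frac16\cdot\frac32=\frac34$. Repeat $\mathcal O(\log(1/\epsilon))$ times. ∎

## Appendix D Proof of Corollary 4.1

**Upper bounds.** Subtract $\epsilon\|y-y_0\|^2/(2\mathcal D_{\mathcal Y}^2)$ from each component. This changes the gap by at most $\epsilon/2$. It moves the primal solution by at most $\ell_{xy}\mathcal D_{\mathcal Y}/\mu_x$.

It remains to convert distance to gap, as in [1, Lemma 2.1]. In normalized variables, let $F$ be the regularized saddle operator and $L$ its Lipschitz constant. Set $z^+=\mathcal P_{\mathcal X\times\mathcal Y}(\hat z-F(\hat z)/L)$. The vector

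$$e=F(z^+)-F(\hat z)+L(\hat z-z^+)$$

lies in $F(z^+)$ plus the normal cone at $z^+$, and $\|e\|\le6L\|\hat z-z^*\|$. Strong convexity-concavity bounds the regularized gap at $z^+$ by $\|e\|^2/2$. This step costs $n$ calls, and the required accuracy enters only through logarithms.

**Lower bounds.** Put $R^2=2000\epsilon$ and $\mu_y=4R^2/\mathcal D_{\mathcal Y}^2$. For small $c_1$, we have $\ell_y/\mu_y\ge10$.

Take a hard instance from Theorem 3.1 and rescale it by $f\mapsto t^2f(\cdot/t)$ so that $\|z^*\|_\mu=R$. Then $y^*$ lies in the centered ball $\mathcal Y$ of diameter $\mathcal D_{\mathcal Y}$. The instance is SC-C, and its gap is at least $\frac12\|\hat z-z^*\|_\mu^2$. An expected gap of at most $\epsilon$ therefore gives a $10^{-3}$-solution, and Theorem 3.1 applies. ∎
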